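# On the crossover in the kernel spectrum of a two-component Gaussian mixture

Claude

*Autonomous unpublished manuscript*

**Abstract.** The leading eigenvalues $\lambda_k$ of the Gaussian kernel operator of a well separated mixture are close to the weighted eigenvalues of its components, merged into one list $m_0\ge m_1\ge\cdots$. We find the law by which this approximation breaks down for two univariate Gaussian components, when the weights, variances and bandwidth are fixed and the distance $d$ between the means tends to infinity. For a common variance,
$$\lambda_k=(1+o(1))\,m_k\,e^{-(k-k_*)_+^2/4k_*}\qquad\text{uniformly for }k\le k_*+o(k_*^{2/3}),$$
where $k_*$ is an explicit multiple of $d^2$. In the same case, a planar obstacle problem gives the eigenvalue counting function at all indices of order $d^2$. For arbitrary variances, the product $\prod_{j<k}\lambda_j/m_j$ converges to the Tracy–Widom distribution function in a window of width $k_*^{1/3}$ around $k_*$.

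**Contents.** 1. Preliminaries. 2. Estimates on the higher eigenvalues of a Gaussian mixture. 3. Products of eigenvalues. 4. The spectrum beyond the crossover. 5. Example of the main theorem. 6. Conclusions and further work. 7. Appendix.

---

Clustering with a similarity matrix rests on the idea that each group in the data contributes its own eigenvalues. Shi, Belkin and Yu [18] call this the mixture property of the top spectrum, and quantify it for the largest eigenvalue. Gaidashev, Pihlström and Ryner [9] bound the second eigenvalue of a two-component Gaussian mixture through the spectral data of the components, and leave the higher eigenvalues open.

Related work also concerns a fixed part of the spectrum. For normalized kernels, [16] treats as many eigenfunctions as there are components. For equal weights and variances, the kernel operator is a rescaled Kac–Gutzwiller transfer operator, whose eigenvalues at strong coupling are studied in [11].

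In this paper the index grows with the separation. Our main result (Section 2) shows how far the comparison with the components can be carried when they have a common variance. At index $k_*+u\sqrt{k_*}$, the true eigenvalue is asymptotically $e^{-u_+^2/4}$ times the predicted one, whatever the weights and the bandwidth. The ratios of consecutive eigenvalues remain correct for longer, at least up to $k_*+o(k_*^{2/3})$. Products of eigenvalues fail earlier, at $k_*+O(k_*^{1/3})$, and follow the Tracy–Widom law there (Section 3).

Several ingredients come from other subjects. The main proof uses Neumann's oval and its Schwarz function [17]. Combining obstacle problems with $\bar\partial$-estimates is standard for Bergman kernels [1, 10], and Section 4 adapts the method of [1]; see also [2]. Lemma 1.4 is a quantitative form of a geometric-mean principle for Hardy space embeddings, going back to Parfenov [15]. For equal variances, the Gram determinant of Section 3 is familiar from the Laguerre ensemble [5] and from non-intersecting Brownian motions at a tacnode [7, 13]. The contribution of that section is the passage to the eigenvalues of the kernel operator, for arbitrary variances.

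## 1. Preliminaries

### 1.1. Kernel matrix and kernel operator

Let
$$K(x,z)=e^{-(x-z)^2/2\omega^2},\qquad P=\pi_1N(\mu_1,\sigma_1^2)+\pi_2N(\mu_2,\sigma_2^2),\qquad d=\mu_2-\mu_1>0 .$$
Denote by $\lambda_0\ge\lambda_1\ge\cdots$ the eigenvalues of $K_Pf=\int K(\cdot,z)f(z)\,dP(z)$ on $L^2(P)$. They are the almost sure limits of the eigenvalues of the similarity matrix $(K(x_i,x_j)/n)$ of a sample from $P$ [14].

The positive numbers $\pi_g,\sigma_g,\omega$ are fixed, and constants $c,C$ may depend on them. Limits are taken as $d\to\infty$.

### 1.2. Gaussian components

Put
$$w_g=\sqrt{1+4\sigma_g^2/\omega^2},\qquad q_g=\frac{w_g-1}{w_g+1}=e^{-b_g},\qquad \ell_g^2=\frac{w_g\omega^2}2 .$$
Let $e^g_n\in L^2(\mathbb R)$ be the normalized $n$-th Hermite function of the variable $(y-\mu_g)/\ell_g$.

We have $K(x,z)=\langle\phi_x,\phi_z\rangle$ for $\phi_x(y)=(2/\pi\omega^2)^{1/4}e^{-(y-x)^2/\omega^2}$. So $K_P$ has the same nonzero eigenvalues as $\mathcal C=\int\phi_x\otimes\phi_x\,dP(x)$. Component $g$ contributes to $\mathcal C$ the integral kernel
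$$\frac{\pi_g\sqrt{2/\pi}}{\omega w_g}\exp\Big(-\frac{(y-y')^2}{2\omega^2}-\frac{(y+y'-2\mu_g)^2}{2\omega^2w_g^2}\Big).$$
Mehler's formula therefore gives
$$\mathcal C=\sum_{g=1,2}\ \sum_{n\ge0}\pi_g(1-q_g)q_g^n\;e_n^g\otimes e_n^g. \tag{1}$$
The numbers $(1-q_g)q_g^n$ are the known eigenvalues for a single Gaussian [20].

### 1.3. Mixture distributions

**Definition 1.1 (Merged list).** Reorder (1) as $\mathcal C=\sum_jm_j\,e_j\otimes e_j$ with $m_0\ge m_1\ge\cdots$. Let $G_k$ be the Gram matrix of $e_0,\dots,e_{k-1}$. Let $n_g(k)$ be the number of these vectors that come from component $g$, and let $\Pi_g$ be the projection onto their span.

With $B=1/b_1+1/b_2$, we have $n_g(k)=k/(Bb_g)+O(1)$ and $m_k\asymp e^{-k/B}$. The turning points $\mu_1+\ell_1\sqrt{2n_1}$ and $\mu_2-\ell_2\sqrt{2n_2}$ meet, up to $O(1)$ in the index, at
$$k_*=\frac{Bd^2}{(r_1+r_2)^2},\qquad r_g=\ell_g\sqrt{2/b_g}.$$

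**Theorem 1.2** ([18], Theorem 3). *Let $r^2=\pi_1\pi_2\iint K^2\,dP^1dP^2$, where $P^1,P^2$ are the components. Then $m_0\le\lambda_0\le m_0+r$.*

The matrix $(\sqrt{m_im_j}\langle e_i,e_j\rangle)$ has the same nonzero spectrum as $\mathcal C$, and its block coupling the two components has Hilbert–Schmidt norm $r$. Weyl's inequality thus gives
$$|\lambda_k-m_k|\le r\qquad\text{for all }k. \tag{2}$$
This gives no relative information once $m_k\ll r$.

### 1.4. Fock space

Except in Section 3, we now assume $\sigma_1=\sigma_2=\sigma$. We label the components by $\pm$, drop the index from $q$ and $\ell$, and put
$$a^2=\frac{d^2}{8\ell^2}=\frac{k_*}2,\qquad c_\pm=\pi_\pm(1-q).$$
The Bargmann transform identifies $L^2(\mathbb R)$ with the space of entire functions with norm $\|F\|^2=\frac1\pi\int|F|^2e^{-|z|^2}dA$. Up to sign, it sends $e_n^\pm$ to $(z\mp a)^ne^{\pm az-a^2/2}/\sqrt{n!}$. The quadratic form of $\mathcal C$ becomes
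$$\mathcal Q(F)=\frac1\pi\int|F|^2e^{-|z|^2}(\varsigma_++\varsigma_-)\,dA,\qquad \varsigma_\pm=\frac{c_\pm}{q}e^{-(1/q-1)|z\mp a|^2}. \tag{3}$$

Given an integer $N\ge1$, write $z=a+\sqrt N\zeta$. The *local expansions* of $F$ are
$$f_\pm(\zeta)=\sqrt{N!/N^N}\,F(\pm z)\,e^{-az+a^2/2}=\sum_if_{\pm,i}\,\zeta^i .$$
With $W_i=i!\,N^{N-i}/N!$, we have
$$\|F\|^2=\sum_iW_i|f_{+,i}|^2=\sum_iW_i|f_{-,i}|^2,\qquad \mathcal Q(F)=\sum_\pm c_\pm\sum_iq^iW_i|f_{\pm,i}|^2. \tag{4}$$
The weights satisfy $W_i\ge1$. They are nonincreasing for $i\le N$, and $W_i\le e^{(i-N)^2/N}$ for $i\ge N/2$. Pointwise,
$$|F(\pm z)|^2e^{-|z|^2}=Z_N\,|\zeta^{-N}f_\pm(\zeta)|^2e^{-D_0(z)}, \tag{5}$$
where $D_0=N(|\zeta|^2-1-\log|\zeta|^2)$ and $Z_N=N^Ne^{-N}/N!\sim(2\pi N)^{-1/2}$.

**Theorem 1.3** ([12]; [8] for singular weights). *Let $\psi$ be subharmonic on $\mathbb C$, and smooth with $\Delta\psi\ge4$ on a nonempty open set $O$. If $f\in L^2(e^{-\psi})$ vanishes off $O$, then $\bar\partial u=f$ has a solution, linear in $f$, with $\int|u|^2e^{-\psi}\le\int|f|^2e^{-\psi}$.*

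We also use Carleson's theorem [4]. If a measure $\mu$ on a disc $U$ gives mass at most $Ct$ to every disc of radius $t$, then $\int|g|^2d\mu\le C'\int_{\partial U}|g|^2|dz|$ for $g\in H^2(U)$. By Crofton's formula, arc length on an algebraic curve of degree at most four satisfies the hypothesis with an absolute constant.

### 1.5. Two circles

For a Laurent series $v$, let $\|v\|_t^2=\sum|v_i|^2t^{2i}$ be its mean square on $|\zeta|=t$. Write $[v]_{<j}$ and $[v]_{\ge j}$ for its truncations. Put $\rho=q^{1/4}$.

Suppose that $\log\theta$ is holomorphic on $|\zeta|\le\rho$, has real coefficients, and is bounded there by $\alpha\ge1$. Define
$$\Psi(\zeta)=\prod_{l\ge1}\frac{\theta(q^l\zeta)}{\theta(0)},\qquad \Psi^*(\zeta)=\Psi(1/\zeta),\qquad \gamma=\log\Psi-\log\Psi^* .$$
By the Schwarz lemma, $|\log\Psi|\le C\alpha$ on $|\zeta|\le\rho^{-3}$. Hence $|\gamma'|\le C\alpha$ on $\rho\le|\zeta|\le1/\rho$. Since $\Psi$ has real coefficients and $\Psi(\zeta/q)=\Psi(\zeta)\theta(\zeta)/\theta(0)$,
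$$|e^\gamma|=1\ \text{ on }|\zeta|=1,\qquad|\theta e^\gamma|=\theta(0)\ \text{ on }|\zeta|=\sqrt q. \tag{6}$$

**Lemma 1.4.** *(a) Let $g$ be holomorphic on the closed unit disc, and let $v=e^{-\gamma}g$. If $v_0=\dots=v_{j-1}=0$, then*
$$\|\theta g\|_{\sqrt q}\le\theta(0)\,(1+e^{C\alpha}\rho^j)\,\|[v]_{\ge j}\|_{\sqrt q}.$$
*(b) Let $T$ be a polynomial of degree at most $n<N$, and let $v=\Psi^*T$, so that $\Psi T=e^\gamma v$. Then*
$$\|[\theta\Psi T]_{<N}\|_{\sqrt q}\ge\theta(0)\,(1-e^{C\alpha}\rho^{N-n})\,\|v\|_{\sqrt q}.$$

*Proof.* (a) The series $v/\Psi^*=g/\Psi$ has no negative powers, while $[v]_{<0}/\Psi^*$ has only negative powers. So $[v]_{<0}=-\Psi^*\big[[v]_{\ge j}/\Psi^*\big]_{<0}$, and
$$\|[v]_{<0}\|_{\rho^2}\le\|[v]_{<0}\|_{\rho^3}\le e^{C\alpha}\|[v]_{\ge j}\|_{\rho^3}\le e^{C\alpha}\rho^j\|[v]_{\ge j}\|_{\rho^2}.$$
Now apply (6).

(b) The series $v$ has no powers above $n$. Therefore
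$$\|[\theta\Psi T]_{\ge N}\|_{\rho^2}\le\rho^N\|\theta e^\gamma v\|_\rho\le\theta(0)e^{C\alpha}\rho^{N-n}\|v\|_{\rho^2},$$
and (6) applies again. ∎

### 1.6. Neumann's oval

Let $a\ge1$ and $0<\nu=N-a^2\le a^2$. The discs $U_\pm=\{|z\mp a|^2<N\}$ then overlap. We replace their union by the oval
$$\Omega=\{te^{i\vartheta}:t^2<2N+2a^2\cos2\vartheta\}.$$
Put $h^2=2\nu+\nu^2/a^2$ and $\Sigma=\mathbb C\setminus\{iy:|y|\ge h\}$. On $\Sigma$, let $R=\sqrt{z^2+h^2}$ be the principal root, and let $\xi=z/(h+R)$.

**Lemma 1.5.** *There is an even holomorphic function $\Phi$ on $\Sigma$, real on $\mathbb R$, whose only zeros are of order $N$ at $\pm a$, with the following properties. Set*
$$D=|z|^2-\log|\Phi|^2,\qquad\Theta=\Phi\,\zeta^{-N}e^{-N/2-az+a^2/2},\qquad\text{so that }|\Theta|^2=e^{D_0-D}.$$

*(a) We have $\overline{U_\pm}\subset\Omega$ and $\overline\Omega\subset\Sigma$. The map $\xi$ sends $\Sigma$ conformally onto the unit disc, with inverse $2h\xi/(1-\xi^2)$. It sends $\Omega$ onto $\{|\xi|<\kappa\}$, where $\log(1/\kappa)\ge c\sqrt\nu/a$. For $\operatorname{Re}z>0$, $|1-\xi|\le2h/|z|$.*

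*(b) $D\ge0$ on $\Sigma$, and $D=|\nabla D|=0$ on $\partial\Omega$.*

*(c) For fixed $\eta\in(0,1)$, on the set $\operatorname{Re}z>0$, $\eta a\le|z|\le4a$,*
$$\log\Theta(z)=\frac{\nu^2}{2a}\Big(\frac1{2a}-\frac1z\Big)+O_\eta\Big(\frac{\nu^3}{a^4}\Big).$$

*(d) With integrals over $\operatorname{Re}z>0$,*
$$\int(e^{-D}-e^{-D_0})_+\,dA\le\frac{C\nu^{3/2}}a,\qquad\int|1-\xi|^2e^{-D}dA\le C\Big(\frac{\nu^{3/2}}a+\sqrt\nu\Big).$$
*The first integrand vanishes on $U_+$.*

The proof is a direct calculation, given in the Appendix.

## 2. Estimates on the higher eigenvalues of a Gaussian mixture

**Main theorem: Crossover law for the eigenvalues of a mixture.** *Let $\sigma_1=\sigma_2=\sigma$, so that*
$$k_*=\frac{d^2}{2\omega\sqrt{\omega^2+4\sigma^2}} .$$
*(i) As $d\to\infty$, uniformly for $0\le k\le k_*+o(k_*^{2/3})$,*
$$\lambda_k=(1+o(1))\,m_k\exp\Big(-\frac{(k-k_*)_+^2}{4k_*}\Big).$$
*(ii) There are $c_0,C>0$ such that, for large $d$ and all $k\le(1+c_0)k_*$,*
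$$\Big|\log\frac{\lambda_k}{m_k}+\frac{(k-k_*)_+^2}{4k_*}\Big|\le C\Big(1+\frac{(k-k_*)_+^3}{k_*^2}\Big).$$

**Remark 2.1.** Decrease $c_0$ so that $Cc_0\le1/8$. Along any sequence with $k\le(1+c_0)k_*$ and $(k-k_*)_+/\sqrt{k_*}\to u\in[0,\infty]$, we get $\lambda_k/m_k\to e^{-u^2/4}$. In this range, therefore, $\lambda_k\sim m_k$ **if and only if** $(k-k_*)_+=o(\sqrt{k_*})$.

**Remark 2.2.** The exponent in (i) changes by $o(1)$ when $k$ increases by one. So $\lambda_{k+1}/\lambda_k\sim m_{k+1}/m_k$ throughout the range of (i).

*Proof.* **Small indices.** Suppose $k/2\le a^2-a^{3/4}$, and take $\Pi_\pm$ at the index $k'=\lfloor2a^2-a^{3/4}\rfloor$. For $b>0$, we have $\Pi_\pm\le e^{bn_\pm(k')}\sum_ne^{-bn}e_n^\pm\otimes e_n^\pm$. These sums have the integral form (3) with $e^{-b}$ in place of $q$, so the trace of their product is a Gaussian integral. This gives
$$\|G_{k'}-I\|^2\le\operatorname{tr}\Pi_+\Pi_-\le\frac{\exp(bk'-4a^2\tanh(b/2))}{1-e^{-2b}}.$$
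Take $b=a^{-2/3}$ and use $\tanh(b/2)\ge b/2-b^3/24$. The right side is then $O(a^{2/3}e^{-a^{1/12}})$.

By the min-max principle, the nonzero eigenvalues of $\sum_{j<k'}m_je_j\otimes e_j$ are $(1+o(1))m_j$, uniformly in $j$. The rest of $\mathcal C$ has norm at most $2m_{k'}=o(m_k)$. Thus $\lambda_k\sim m_k$.

**Choice of parameters.** Now let $k/2>a^2-a^{3/4}$, and put
$$x=(k/2-a^2)_+\le c_0a^2,\qquad\delta=x^3/a^4,\qquad J=\lceil C_0x^2/a^2+\sqrt a\,\rceil .$$
The symbol $\mathcal E$ denotes any quantity that is $O(1+\delta)$ and tends to zero when $a\to\infty$ and $\delta\to0$. Both assertions follow from
$$\log(\lambda_k/m_k)=-x^2/2a^2+\mathcal E. \tag{7}$$

We use two choices of $N$ and $\theta$, with $\nu=(N-a^2)_+$ and $z=a+\sqrt N\zeta$.

- For the upper bound, $N=\lfloor k/2\rfloor-J$. We take $\theta(\zeta)=\Theta(z)$ if $N>a^2$, and $\theta=1$ otherwise.
- For the lower bound, $N=\lceil a^2+x\rceil+J$ and $\theta(\zeta)=\beta(z)\Theta(z)$, where $\beta=(1+\xi)/2$.

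In both cases $|\nu-x|\le J+1$, and $\nu\le2x+2\sqrt a$ if $c_0C_0\le1$. For small $c_0$, Lemma 1.5(a,c) shows that Section 1.5 applies with $\alpha=C(1+x^2/a^2)$, where $C$ does not depend on $C_0$. We fix $C_0$ so large that
$$e^{C\alpha}\rho^J\to0\quad\text{uniformly in }k \tag{8}$$
for each of the finitely many constants $C$ occurring in this way below. We then fix $c_0$ small.

The number $J'=|N-k/2|+J$ is $2J+O(1)$, plus at most $a^{3/4}$ when $x=0$. It follows that
$$\frac{\nu^3}{a^4},\qquad\frac{\nu^2-x^2}{a^2},\qquad\frac{J'^2}{a^2},\qquad\frac{(J'+\alpha)\nu}{a^2},\qquad\frac{\sqrt\nu}a$$
are all of type $\mathcal E$. In particular, Lemma 1.5(a,c) at $z=a$ gives
$$\theta(0)^2=e^{-x^2/2a^2+\mathcal E}. \tag{9}$$

**Upper bound.** Let $\|F\|=1$, and let $F$ vanish to order $N$ at $\pm a$. Write $f_\pm=\zeta^N\theta g_\pm$. We first show that
$$\|g_\pm\|_1\le C. \tag{10}$$
If $\theta=1$, this follows from (4). Otherwise $F/\Phi$ is holomorphic on $\Sigma$, and (5) gives $|F(\pm z)/\Phi(z)|^2=Z_N|g_\pm(\zeta)|^2$. Hence
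$$\|g_\pm\|_1^2\le C\int_{\partial U_\pm}\Big|\frac F\Phi\Big|^2|dz|\le C\int_{\partial\Omega}\Big|\frac F\Phi\Big|^2|dz|=C\int_{\partial\Omega}|F|^2e^{-|z|^2}|dz|\le C .$$
The second inequality is Carleson's theorem for $(F/\Phi)(dz/d\xi)^{1/2}$ on $|\xi|<\kappa$, since $\xi(\partial U_\pm)$ lies on a quartic. The last follows from the submean inequality on unit discs, since $\partial\Omega$ also lies on a quartic.

Put $v_\pm=e^{-\gamma}g_\pm$ and $j_\pm=n_\pm(k)-N=J+O(1)$. Impose the further conditions $v_{\pm,i}=0$ for $0\le i<j_\pm$. Altogether $F$ satisfies $k$ linear conditions.

In the formula (4) for $\mathcal Q$, the terms with $i>N+2J$ contribute at most $q^{N+2J}$, which is $o(m_k\theta(0)^2)$ by (8). In the other nonzero terms, $W_i\le e^{\mathcal E}$. Since $c_\pm q^{n_\pm(k)}\le m_k$, Lemma 1.4(a) yields
$$\mathcal Q(F)\le m_k\theta(0)^2\big(e^{\mathcal E}\mathcal S+o(1)\big),\qquad\mathcal S=\sum_\pm\sum_{i\ge0}q^i|v_{\pm,j_\pm+i}|^2. \tag{11}$$
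By (6) and (10), $\mathcal S\le C$. It remains to show that $\mathcal S\le1+o(1)$, uniformly in $F$, when $\delta\to0$.

Fix a small $\eta>0$ and a large $t_1$, and consider the points
$$\zeta=e^{t/\sqrt N+\mathrm i\vartheta},\qquad|t|\le t_1,\quad|\vartheta|\le\pi-\eta .$$
As $N/a^2\to1$, they satisfy $\operatorname{Re}z\ge c_\eta a$. Uniformly on this set, $D_0\to2t^2$. Also $|\zeta^{j_\pm}e^\gamma|\to1$, because $(J+\alpha)/a\to0$. Finally $|\theta|\to1$, by Lemma 1.5(c) and the identity
$$\frac1{2a}-\operatorname{Re}\frac1z=\frac{|z-a|^2-a^2}{2a|z|^2}.$$
Put $V_\pm=\zeta^{-j_\pm}v_\pm$. Integrating (5) over this set and over its negative, which are disjoint, we get
$$\sum_\pm\int_{-t_1}^{t_1}\sqrt{\tfrac2\pi}\,e^{-2t^2}\int_{|\vartheta|\le\pi-\eta}|V_\pm|^2\,\frac{d\vartheta}{2\pi}\,dt\le1+o(1). \tag{12}$$

Choose a smooth function $0\le\chi_\eta(\vartheta)\le1$, supported in $|\vartheta|\le\pi-\eta$ and equal to one on $|\vartheta|\le\pi-2\eta$. Let $\hat V_{\pm,i}(t)$ be the $i$-th Fourier coefficient of $\chi_\eta V_\pm$ in $\vartheta$. The Cauchy–Riemann equation reads $\partial_tV_\pm=-\mathrm iN^{-1/2}\partial_\vartheta V_\pm$. Integration by parts and (12) then give $\hat V_{\pm,i}(t)-\hat V_{\pm,i}(0)\to0$ for each fixed $i$, uniformly in $|t|\le t_1$. By Bessel's inequality and (12), for fixed $l$,
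$$\sum_\pm\sum_{0\le i<l}|\hat V_{\pm,i}(0)|^2\le\Big(\int_{-t_1}^{t_1}\sqrt{\tfrac2\pi}\,e^{-2t^2}dt\Big)^{-1}+o(1).$$
By (10), $|v_{\pm,j_\pm+i}-\hat V_{\pm,i}(0)|\le C\sqrt\eta$, and the terms of $\mathcal S$ with $i\ge l$ sum to at most $Cq^l$. Let $a\to\infty$, then $\eta\to0$ and $t_1\to\infty$, and then $l\to\infty$. We obtain $\limsup\mathcal S\le1$. The min-max principle, (9) and (11) give the upper bound in (7).

**Lower bound.** Put $n_\pm=n_\pm(k+1)-1$, so that $c_\pm q^{n_\pm}\ge m_k$. The pairs of polynomials $T_\pm$ with $\deg T_\pm\le n_\pm$ form a space of dimension $k+1$. To each pair we attach an entire function $F$.

Let $p_\pm=[\Psi T_\pm]_{<N}$, and let $F_\pm$ be the entire function whose local expansion at $\pm a$ is $p_\pm$. On $\Sigma$, define
$$H=H_++H_-,\qquad H_\pm(z)=(\beta\Theta)(\pm z)\,F_\pm(z).$$
To remove the jumps of $H$ across the slits, set
$$\chi=\min\Big(1,\frac{\log|\xi|}{\log\kappa}\Big),\qquad\psi=|z|^2-D\,\mathbf 1_\Omega .$$
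The function $\chi$ is continuous, equals one on $\Omega$, and vanishes on the slits. By conformal invariance,
$$\int|\nabla\chi|^2dA=\frac{2\pi}{\log(1/\kappa)}\le\frac{Ca}{\sqrt\nu}. \tag{13}$$
Since $H$ is locally bounded up to the slits, $\bar\partial(\chi H)=H\bar\partial\chi$ on $\mathbb C$. By Lemma 1.5(b), $\psi\le|z|^2$, and $\psi$ is $C^1$ across $\partial\Omega$ and therefore subharmonic.

Let $u$ solve $\bar\partial u=H\bar\partial\chi$ as in Theorem 1.3, with $O=\mathbb C\setminus\overline\Omega$. Then $F=\chi H-u$ is entire. The function $u$ is holomorphic on $\Omega$, and $e^{-\psi}\asymp|z\mp a|^{-2N}$ near $\pm a$. So $u$ vanishes to order $N$ at both points. As $\Theta$ vanishes to order $N$ at $-a$, the local expansions of $F$ satisfy
$$[f_\pm]_{<N}=[\theta p_\pm]_{<N}=[\theta\Psi T_\pm]_{<N}.$$
In particular, the linear map $(T_+,T_-)\mapsto F$ is injective.

Define $X_\pm\ge0$ by $\sum_{i<N}q^iW_i|f_{\pm,i}|^2=\theta(0)^2q^{n_\pm}X_\pm^2$. By (4),
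$$\mathcal Q(F)\ge m_k\theta(0)^2(X_+^2+X_-^2). \tag{14}$$
We must bound $\|F\|$ in terms of $X_\pm$. We first treat one sign, and omit it from the notation. Lemma 1.4(b) and (8) show that $v=\Psi^*T$ satisfies
$$\sum_{i\ge0}q^{-i}|v_{n-i}|^2\le(1+o(1))X^2. \tag{15}$$

*The norm of $F_\pm$.* By (6) and (15), $\|p\|_1\le\|v\|_1\le(1+o(1))X$. For $n-J\le i<N$ we have $W_i\le e^{\mathcal E}$.

For smaller $i$, use $p=[f/\theta]_{<N}$. Multiplication by $\zeta$ followed by truncation has norm at most $\sqrt q$ for the weights $(q^iW_i)_{i<N}$. The Taylor coefficients of $1/\theta$ are bounded by $e^\alpha\rho^{-i}$. Hence $\sum q^iW_i|p_i|^2\le e^{C\alpha}q^nX^2$, and so
$$\sum_{i<n-J}W_i|p_i|^2\le e^{C\alpha}q^JX^2=o(1)X^2 .$$
Together these estimates give
$$\|F_\pm\|\le e^{\mathcal E}X_\pm. \tag{16}$$

*A pointwise bound.* Let $t_0=a/\sqrt N$, so that $t_0\ge\rho$ and $1-t_0\le\nu/a^2$. On $|\zeta|=t_0$, (15) and the Cauchy–Schwarz inequality give
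$$|\Psi T|=|e^\gamma v|\le Ce^{C\alpha(1-t_0)}t_0^nX,$$
$$|[\Psi T]_{\ge N}|\le Ct_0^N\rho^N\|e^\gamma v\|_{1/\rho}\le t_0^Ne^{C\alpha}\rho^{N-n}X .$$
By the maximum principle outside this circle,
$$M_\pm:=\sup_{|\zeta|\ge t_0}|\zeta^{-N}p_\pm|\le Ce^{\mathcal E}X_\pm. \tag{17}$$
The set $|\zeta|\ge t_0$ contains the exterior of $U_+$ and the half-plane $\operatorname{Re}z<0$.

*The norm of $F$.* By (5),
$$|H_\pm(\pm z)|^2e^{-|z|^2}=Z_N|\beta(z)|^2|\zeta^{-N}p_\pm|^2e^{-D(z)}.$$
Here $|\beta|\le1$, $\beta(-z)=(1-\xi(z))/2$, and $D$ is even. Lemma 1.5(d) therefore gives
$$\frac1\pi\int_{\pm\operatorname{Re}z>0}|H_\pm|^2e^{-|z|^2}\le\|F_\pm\|^2+CM_\pm^2\frac{\nu^{3/2}}{a^2},$$
$$\frac1\pi\int_{\pm\operatorname{Re}z<0}|H_\pm|^2e^{-|z|^2}\le CM_\pm^2\Big(\frac{\nu^{3/2}}{a^2}+\frac{\sqrt\nu}a\Big).$$
Theorem 1.3, (13) and $D\ge0$ give
$$\int|u|^2e^{-|z|^2}\le\int|u|^2e^{-\psi}\le C(M_+^2+M_-^2)\,\nu^{-1/2}.$$
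Since $\nu\ge\sqrt a$, all three error factors are of type $\mathcal E$. The main parts of $H_+$ and $H_-$ lie in disjoint half-planes, so (16) and (17) imply
$$\|F\|^2\le e^{\mathcal E}(X_+^2+X_-^2).$$
With (9), (14) and the min-max principle, this proves the lower bound in (7). ∎

## 3. Products of eigenvalues

In this section the variances are arbitrary. Let $F_2(s)=\det(I-K_{\rm Ai})_{L^2(s,\infty)}>0$ be the Tracy–Widom distribution function [19], where $K_{\rm Ai}(x,y)=\int_0^\infty\mathrm{Ai}(x+t)\mathrm{Ai}(y+t)\,dt$. Put
$$\tau=\frac{B^{2/3}(r_1^3b_1^2+r_2^3b_2^2)^{1/3}}{r_1+r_2}.$$
For equal variances, $\tau=1$.

**Theorem 3.1.** *If $d\to\infty$ and $(k-k_*)/(\tau k_*^{1/3})\to s\in\mathbb R$, then*
$$\max_{j\le k}\Big|\frac{\lambda_j}{m_j}-1\Big|\to0\qquad\text{and}\qquad\prod_{j<k}\frac{\lambda_j}{m_j}\to F_2(-s).$$

*Proof.* **The Gram determinant.** We use the edge asymptotics of the projection onto the first $n$ Hermite functions [6, 19]. In the variable $y=\sqrt{2n}+x/(\sqrt2\,n^{1/6})$, its kernel converges locally uniformly to $K_{\rm Ai}$, and its diagonal converges in $L^1(x_0,\infty)$ for every $x_0$.

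Put $E=k_*/B$, and rescale $L^2(\mathbb R)$ unitarily by $y=\mu_1+r_1\sqrt E+E^{-1/6}x$. The two turning points converge to $x_1,x_2$, and the two edge scales to $\alpha_1,\alpha_2$, where
$$x_1=\frac{r_1s\tau}{2B^{2/3}},\qquad x_2=-\frac{r_2s\tau}{2B^{2/3}},\qquad\alpha_g=\frac{r_gb_g^{2/3}}2 .$$
Thus $\Pi_1$ and $\Pi_2$ converge weakly to the projections
$$\mathcal A_1=\mathcal U_1\mathbf 1_{(-\infty,x_1)}\mathcal U_1^*,\qquad\mathcal A_2=\mathcal U_2^*\mathbf 1_{(x_2,\infty)}\mathcal U_2 .$$
Here $\mathcal U_g$ is convolution with $\alpha_g^{-1}\mathrm{Ai}(\cdot/\alpha_g)$, that is, the unitary Fourier multiplier $e^{\mathrm i\alpha_g^3p^3/3}$.

Weak convergence of projections to a projection is strong. The operators $\Pi_1\mathbf 1_{x>0}$ and $\mathbf 1_{x<0}\Pi_2$ converge in Hilbert–Schmidt norm, because they converge weakly and their Hilbert–Schmidt norms converge to those of the limits. Hence
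$$\Pi_1\Pi_2=\Pi_1\mathbf 1_{x>0}\Pi_2+\Pi_1\mathbf 1_{x<0}\Pi_2\to\mathcal A_1\mathcal A_2\quad\text{in Hilbert–Schmidt norm}. \tag{18}$$
The product $\mathcal U_2\mathcal U_1$ is the Airy convolution with scale $\alpha_0=(\alpha_1^3+\alpha_2^3)^{1/3}$, and $x_2-x_1=-s\alpha_0$. So $\mathcal A_1\mathcal A_2$ has the same nonzero singular values as the kernel $\mathrm{Ai}(x+y-s)$ on $L^2(0,\infty)$. Consequently
$$\det G_k=\det(I-\Pi_1\Pi_2\Pi_1)\to F_2(-s). \tag{19}$$

**Individual eigenvalues.** Apply this at the index $k'=k+\lceil k^{1/6}\rceil$. Since $1-\|G_{k'}-I\|^2\ge\det G_{k'}\ge c$, we have $\|G_j^{-1}\|\le C$ for $j\le k'$.

Let $\eta$ be the largest Euclidean norm of a column of $G_{k'}-I$. Each such norm is $\|\Pi_2\Pi_1e_j\|$ or $\|\Pi_1\Pi_2e_j\|$. Hermite functions are uniformly bounded, so the rescaled $e_j$ tend weakly to zero uniformly in $j$. The limit in (18) is compact, and therefore $\eta\to0$. The entries of $G_j^{-1}-I=-G_j^{-1}(G_j-I)$ are then $O(\eta)$.

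Fix $l$, and let $j\le k+l$. Comparing $\mathcal C$ with its partial sums gives
$$\lambda_j\le\Big\|\sum_{i\ge j}m_ie_i\otimes e_i\Big\|\le m_j+\eta\sum_{i\ge j}m_i+2m_{k'},$$
$$\frac1{\lambda_j}\le\Big\|\Big(\frac{(G_{j+1}^{-1})_{ii'}}{\sqrt{m_im_{i'}}}\Big)_{i,i'\le j}\Big\|\le\frac1{m_j}+C\eta\sum_{i\le j}\frac1{m_i}.$$
As $m_j\asymp e^{-j/B}$, it follows that $\lambda_j/m_j\to1$ uniformly for $j\le k+l$.

**The product.** Since $\mathcal C\ge\sum_{j<k}m_je_j\otimes e_j$, we have $\prod_{j<k}\lambda_j/m_j\ge\det G_k$.

For the converse, write $m_S=\prod_{j\in S}m_j$, define $\lambda_S$ likewise, and let $G_S$ be the Gram matrix of $(e_j)_{j\in S}$. The Cauchy–Binet formula gives
$$\sum_{|S|=k}\lambda_S=\sum_{|S|=k}m_S\det G_S .$$
Call $S$ *regular* if it contains every $j<k-l$ and no $j\ge k+l$. Any other $S$ omits some $j<k$ and contains some $i\ge k$ with $i-j>l$. Exchanging $i$ for $j$ shows that such sets carry at most a fraction
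$$\sum_{j<k\le i,\ i-j>l}m_i/m_j\le Ce^{-cl}$$
of $\sum m_S$.

For regular $S$, we have $\det G_S\le\det G_{k-l}$ and $\lambda_S/m_S=(1+o(1))\prod_{j<k}\lambda_j/m_j$. For every $S$, $\det G_S\le1$. Therefore
$$(1-o(1))(1-Ce^{-cl})\prod_{j<k}\frac{\lambda_j}{m_j}\le\det G_{k-l}+Ce^{-cl}.$$
Apply (19) at the index $k-l$, and then let $l\to\infty$. ∎

## 4. The spectrum beyond the crossover

We return to a common variance. For $t>0$, let
$$\Gamma_t(z)=|z|^2+\min\big\{0,\ (1/q-1)|z-1|^2-t,\ (1/q-1)|z+1|^2-t\big\}.$$
Let $\psi_t$ be the largest subharmonic minorant of $\Gamma_t$, and let $I_t=\{\psi_t=\Gamma_t<|z|^2\}$.

**Theorem 4.1.** *Let $\sigma_1=\sigma_2$ and $a^2=k_*/2$. For every fixed $t>0$, as $d\to\infty$,*
$$a^{-2}\,\#\{k:\lambda_k>e^{-ta^2}\}\to\frac{\operatorname{area}(I_t)}{\pi q}.$$

*Proof.* Where two branches of the minimum meet, their gradients differ. Small circle averages of $\Gamma_t$ lie below its value at such a point, so $\psi_t$ does not touch $\Gamma_t$ there. Near the contact set, $\Gamma_t$ is thus smooth, with Laplacian $4$ or $4/q$.

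By the regularity theory of the obstacle problem [3], $\Delta\psi_t=\Delta\Gamma_t\,\mathbf 1_{\{\psi_t=\Gamma_t\}}$, and the boundary of the contact set has zero area. So $(4/q)\operatorname{area}(I_t)$ is the mass that $\Delta\psi_t$ gives to $\{\Gamma_t<|z|^2\}$. This mass is continuous in $t$, because $|\psi_t-\psi_{t'}|\le|t-t'|$ and the densities $\Delta\psi_t$ are uniformly bounded.

Put $\Lambda=e^{-ta^2}$ and $\mathcal K(z)=\sup\{|F(z)|^2:\|F\|^2+\mathcal Q(F)/\Lambda\le1\}$. Expansion in an eigenbasis and (3) give
$$\frac1{a^2}\sum_k\frac{\lambda_k}{\lambda_k+\Lambda}=\frac1\pi\int\mathcal B(az)\,dA(z),\qquad\mathcal B=\mathcal Ke^{-|z|^2}\frac{\varsigma_++\varsigma_-}\Lambda. \tag{20}$$

**Upper bound.** The submean inequality for each of the three Gaussian weights gives
$$\mathcal Ke^{-|z|^2}\le1,\qquad\mathcal Ke^{-|z|^2}\varsigma_\pm/\Lambda\le1/q .$$
These bounds provide an integrable majorant in (20), and show that $\limsup\mathcal B(az)\le1/q$ off the imaginary axis. They also give $\mathcal K(az)\le Ce^{a^2\Gamma_t(z)}$. Since $\log\mathcal K$ is subharmonic, $\Gamma_t$ can be replaced here by $\psi_t$. Hence $\mathcal B(az)\to0$ almost everywhere outside $I_t$.

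**Lower bound.** Let $z_0$ be interior to $I_t$, say with $\operatorname{Re}z_0>0$. Put $\psi(z)=a^2\psi_t(z/a)$, and let $O$ be the dilation by $a$ of a small disc around $z_0$. The weight $e^{-|z|^2}(1+(\varsigma_++\varsigma_-)/\Lambda)$ is at most $Ce^{-\psi}$ everywhere, and equals $(c_+/q+o(1))e^{-\psi}$ on $O$.

Take the exponential $F_0$ of an affine function with $|F_0|^2e^{-\psi}=e^{-|z-az_0|^2/q}$ on $O$. Cut it off smoothly in the outer half of $O$, and correct it to an entire function $F$ by Theorem 1.3. The correction is $O(e^{-ca^2})$ in $L^2(e^{-\psi})$. It is holomorphic near $az_0$, so its weighted value there is also exponentially small. Thus $\|F\|^2+\mathcal Q(F)/\Lambda\to c_+$ and $(|F|^2e^{-\psi})(az_0)\to1$. This gives $\liminf\mathcal B(az_0)\ge1/q$.

By dominated convergence, (20) tends to $\operatorname{area}(I_t)/\pi q$. Applying this at $t\pm\eta$ and letting $\eta\to0$ gives the same limit for the counting function. ∎

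## 5. Example of the main theorem

The example in [9] has $\pi_1=0.98$, $d=25$ and $\sigma_1=\sigma_2=\omega=1$. The second eigenvalue is located there in $(0.18,0.33)$. For these parameters $r<10^{-28}$, so the elementary bound (2) already gives
$$\lambda_1=0.98(\sqrt5-2)=0.231346\ldots$$
to within $10^{-28}$. The real limit of the comparison with the components lies much deeper, at $k_*=625/(2\sqrt5)\approx140$, with crossover width $\sqrt{k_*}\approx12$. These last two numbers evaluate asymptotic formulas; we have not tracked the error constants at $d=25$.

The additive bound cannot reach the crossover. For a common variance, $r\asymp e^{-k_*/w}$ with $w=w_1=w_2$, while $m_k\asymp e^{-k\operatorname{artanh}(1/w)}$. The crossover therefore takes place at the level $r^{\,w\operatorname{artanh}(1/w)}$. This exponent exceeds one, and it is unbounded as the bandwidth grows.

## 6. Conclusions and further work

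For two univariate components with a common variance, the merged list predicts products of eigenvalues until a window of width $k_*^{1/3}$ around $k_*$. It predicts individual eigenvalues until a window of width $k_*^{1/2}$. We have found the limiting law in both windows. Consecutive ratios are predicted correctly at least up to $k_*+o(k_*^{2/3})$.

For unequal variances we have proved only Theorem 3.1, and the crossover law for individual eigenvalues remains open. We have not computed the cubic term in the main theorem. Our results concern the kernel operator. The eigenvalues at the crossover are exponentially small in $d^2$, and we have not determined the sample size needed to see them in a similarity matrix.

## 7. Appendix

We prove Lemma 1.5.

**Calculating $\Omega$ and $\xi$.** Away from the origin, $\Omega$ is given by
$$(|z-a|^2-N)(|z+a|^2-N)<\nu^2 .$$
It therefore contains $\partial U_\pm$ and, being a Jordan domain, also $\overline{U_\pm}$. Its boundary meets the axes at $\pm x_0$, where $x_0^2=4a^2+2\nu$, and at $\pm i\sqrt{2\nu}$. Since $2\nu<h^2$, we have $\overline\Omega\subset\Sigma$.

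The relation $2h/z=1/\xi-\xi$ shows that $\xi$ is conformal from $\Sigma$ onto the unit disc. It also shows that circles $|\xi|=\kappa$ correspond to ellipses with foci $\pm i/h$ in the variable $1/z$. In that variable, $\partial\Omega$ is the ellipse with semi-axes $1/x_0$ and $1/\sqrt{2\nu}$, which has these foci. This gives $\log(1/\kappa)=\operatorname{artanh}(\sqrt{2\nu}/x_0)$.

For $\operatorname{Re}z>0$, the number $(R/z)^2=1+h^2/z^2$ avoids $(-\infty,0]$. So $\operatorname{Re}(R/z)>0$ and $|R-z|\le|R+z|$. As $(R-z)(R+z)=h^2$,
$$|R-z|\le h,\qquad|R+z|\ge\max(h,|z|). \tag{21}$$
Hence $|1-\xi|=|h+R-z|/|h+R|\le2h/|z|$. This proves (a).

**Calculating $\Phi$ and $D$.** The odd function
$$S(z)=\frac{z(N+aR)}{z^2-a^2}$$
has residue $N$ at $\pm a$, since $aR(a)=N$. Define $\Phi$ on the simply connected domain $\Sigma$ by $\Phi'/\Phi=S$ and $\Phi(x_0)=e^{x_0^2/2}$. It has the required zeros and symmetries, and $\partial D=\bar z-S$.

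The function $S$ is a root of $(z^2-a^2)S^2-2NzS-a^2z^2=0$. The number $\bar z$ is a root exactly when $z\in\partial\Omega\cup\{0\}$. The two roots are distinct along $\partial\Omega$, and $S$ is the only positive root at $x_0$. So $S=\bar z$ on $\partial\Omega$, and $D=|\nabla D|=0$ there. The only other critical point of $D$ is $0$.

By symmetry, $D$ extends continuously across the slits. It tends to $+\infty$ at $\pm a$ and at infinity. Its minimum is therefore attained on $\partial\Omega$ or on the imaginary axis. For $y>0$,
$$\frac d{dy}D(iy)=2y\Big(1-\frac{N+a\sqrt{(h^2-y^2)_+}}{y^2+a^2}\Big).$$
The bracket is increasing and vanishes at $y=\sqrt{2\nu}$, where $D=0$. This proves (b).

**Calculating $\Theta$.** Using $z^2R^2-(z^2+\nu)^2=\nu^2(z^2-a^2)/a^2$, we find
$$\frac{\Theta'}\Theta=S-a-\frac N{z-a}=\frac{a(zR-z^2-\nu)}{z^2-a^2}=\frac{\nu^2}{a(zR+z^2+\nu)}.$$
We have $2(zR+z^2+\nu)=(R+z)^2-\nu^2/a^2$ and $\nu^2/a^2\le h^2/2$. Also $zR-z^2=zh^2/(R+z)$, which is $O(\nu)$ for $\operatorname{Re}z>0$. By (21), in this half-plane,
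$$\Big|\frac{\Theta'}\Theta\Big|\le\frac{C\nu^2}{a(\nu+|z|^2)},\qquad\frac{\Theta'}\Theta=\frac{\nu^2}{2az^2}+O\Big(\frac{\nu^3}{a|z|^4}\Big). \tag{22}$$
Next, $x_0^2-(a+\sqrt N)^2=(\sqrt N-a)^2$, so $x_0$ is within $O(\nu^2/a^3)$ of $\partial U_+$. Thus $\log\Theta(x_0)=D_0(x_0)/2=O(\nu^4/a^6)$. Integrating (22) from $x_0=2a+O(\nu/a)$ proves (c).

**Calculating the two integrals.** On $\partial U_+$ we have $|\Theta|^2=e^{-D}\le1$. By the maximum principle, $D\ge D_0$ on $U_+$.

Write $z=a-\varrho e^{i\vartheta}$ with $|\vartheta|\le\pi$, so that $|z|\ge a|\vartheta|/\pi$. By (22), along the part of this ray that lies in the right half-plane,
$$|\partial_\varrho(D-D_0)|\le L(\vartheta):=\frac{C\nu^2}{a(\nu+a^2\vartheta^2)} .$$
As a function of $\varrho$, $D_0$ has its minimum $0$ at $\sqrt N$, and $D_0''\ge2$. For $\varrho\ge\sqrt N+L$, therefore, $\partial_\varrho D\ge D_0'(\varrho-L)$. Since $D\ge0$, integration gives
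$$D\ge D_0\big(\max(\sqrt N,\varrho-L)\big)\qquad\text{for }\varrho\ge\sqrt N .$$
As $L\le Ca$, it follows that $\int(e^{-D}-e^{-D_0})_+\,\varrho\,d\varrho\le CaL(\vartheta)$. The first bound in (d) now follows from $\int L\,d\vartheta\le C\nu^{3/2}/a^2$.

The second bound follows from the first and from
$$\int_{\operatorname{Re}z>0}|1-\xi|^2e^{-D_0}dA\le Ca\int_{-\pi}^{\pi}\min\Big(1,\frac{h^2}{a^2\vartheta^2}\Big)d\vartheta\le C\sqrt\nu .\qquad∎$$
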